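# Separated Parameters Suffice: Optimal Domain Generalization Bounds for Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Cha et al. bound the risk on an unseen domain by the worst training risk in a parameter ball of radius $\gamma$, plus a domain divergence and a confidence term. Their confidence term grows with the number of parameters. It also diverges as $\gamma\to0$ instead of approaching the bound for empirical risk minimization (ERM), a defect that they leave open. We replace it by $C\sqrt{(s_\gamma+\ln(1/\delta))/m}$, where $m$ is the sample size and $s_\gamma$ is the largest VC dimension of a set of parameters that are more than $\gamma$ apart, up to the symmetries of the model. This term recovers the ERM bound as $\gamma\to0$ and is optimal in the worst case. We then determine its order for networks with $w$ interchangeable units, any activation and any bounded loss. When the unit dimension and the relative radius are fixed, the required sample size falls from linear in $w$ to logarithmic in $w$, and the logarithm is necessary in general. Under mean-field scaling, the dependence on width disappears.

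## 1 Introduction

A predictor is often deployed on a distribution that it never met in training. Domain generalization (DG) asks what can be guaranteed on such a target from samples of several source domains. One approach favors flat minima [5], whose training loss stays small when the weights are perturbed. Its basic form is robust risk minimization (RRM), which minimizes the largest empirical risk in a ball around the parameter.

Cha et al. [1] justified RRM for DG by combining the domain adaptation argument of Ben-David et al. [4] with the covering argument of Norton and Royset [2]. Their bound charges for the number of cells in a cover of the parameter space and for the VC dimension of each cell. For a single domain and continuous losses, Norton and Royset need only the first charge. The PAC-Bayes bound of Foret et al. [3] also scales with the number of parameters, and it assumes that Gaussian weight noise does not lower the population risk.

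Later DG bounds concern randomly perturbed weights [6] or robustness over a partition of the inputs [7]. Recent scale-sensitive theorems [9, 10] measure scale in the values of the loss, so for the 0–1 loss they return the ordinary VC dimension. Some complexity term must remain, since flat empirical minima can overfit even in convex problems [8].

**Table 1: Comparison of confidence terms.** Each term has the form $\sqrt{H/m}$, and entries give the order of $H$ at constant confidence. The parameter set is a ball of radius $R$ in $\mathbb R^d$, with $\lambda=R/\gamma\ge2$. The global and local VC dimensions are $v$ and $v_k$. The last column is the worst case for a hidden layer of width $w$, with $\lambda$ and the input dimension fixed.

| Bound | $H$ | As $\gamma\to0$ | Width $w$ |
|---|---|---|---|
| VC bound for ERM | $v$ | $v$ | at least $w$ |
| Cha et al. [1] | $\max_k v_k\ln(m/v_k)+d\ln\lambda$ | diverges | at least $w$ |
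| Norton and Royset [2] | $d\ln\lambda$ | diverges | $w$ |
| Foret et al. [3] | at least $d\ln\lambda$ | diverges | at least $w$ |
| **This paper** | $s_\gamma$ | $v$ | $\ln w$ |

**Contribution.** We show that a risk bound valid on every separated set of parameters becomes a robust risk bound valid on the whole parameter space. This strengthens both theorems of [1] and resolves their small-radius problem (Section 2). Separation can be measured up to relabeling of hidden units. We compute the resulting packing entropy and obtain an exponential improvement in the dependence on width (Section 3). Section 4 gives matching lower bounds.

## 2 A Sharp Relationship between Flatness and Domain Generalization

Let $\mathcal D_1,\dots,\mathcal D_I$ be source distributions on $\mathcal X$, let $\bar{\mathcal D}$ be their average, and let $\mathcal T$ be the target. We draw $n$ points from each source, and all $m=nI$ points are independent. For a model $f$, a labeling function $h$ and a loss $\ell$ with values in $[0,1]$, write
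$$\ell_\theta(x)=\ell(f(x;\theta),h(x)),\qquad\theta\in\mathbb R^d.$$
Each $\ell_\theta$ is measurable. We assume nothing about its dependence on $\theta$.

Let $\mathcal E_{\mathcal D}(\theta)$, $\mathcal E_{\mathcal T}(\theta)$ and $\hat{\mathcal E}_{\mathcal D}(\theta)$ be the means of $\ell_\theta$ under $\bar{\mathcal D}$, under $\mathcal T$ and on the sample. For $\gamma>0$, define as in [1]
$$\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)=\sup_{\|\Delta\|\le\gamma}\hat{\mathcal E}_{\mathcal D}(\theta+\Delta),\qquad \mathbf{Div}(P,Q)=2\sup_A|P(A)-Q(A)|.$$
The norm is Euclidean unless stated otherwise, although Theorems 1, 2 and 5 hold for every norm. The letters $C,c$ denote positive universal constants.

Fix a nonempty parameter set $\Theta\subseteq\mathbb R^d$. For $S\subseteq\Theta$, let $\mathrm{vc}(S)$ be the supremum over $t$ of the VC dimension of the sets $\{x:\ell_\theta(x)>t\}$, $\theta\in S$. For binary classification with the 0–1 loss, this is the usual VC dimension. Put $v=\mathrm{vc}(\Theta)$.

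Let $G$ be a finite group of linear isometries such that $\ell_{g\theta}=\ell_\theta$ for all $g\in G$ and all $\theta$. The trivial group is always allowed, so this is no restriction on the model. Set
$$\rho(\theta,\theta')=\min_{g\in G}\|\theta-g\theta'\|.$$
Call $S$ *$\gamma$-separated* if $\rho(\theta,\theta')>\gamma$ for all distinct $\theta,\theta'\in S$. The *separated VC dimension* and the *packing number* are
$$s_\gamma=\sup_S\mathrm{vc}(S),\qquad M_\gamma=\sup_S|S|,$$
where $S$ ranges over the $\gamma$-separated subsets of $\Theta$.

**Theorem 1.** *For $\delta\in(0,1)$, let*
$$\varepsilon_\gamma(\delta)=\min\left\{C\sqrt{\frac{s_\gamma+\ln(1/\delta)}{m}},\ \sqrt{\frac{\ln(M_\gamma/\delta)}{2m}}\right\}.$$
*With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$\mathcal E_{\mathcal T}(\theta)\le\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)+\tfrac12\mathbf{Div}(\bar{\mathcal D},\mathcal T)+\varepsilon_\gamma(\delta).\tag{1}$$
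*If $M_\gamma<\infty$, the statement also holds with $\varepsilon_\gamma(\delta)$ replaced by $\sqrt{2\Lambda\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)}+2\Lambda$, where $\Lambda=\ln(M_\gamma/\delta)/m$.*

The theorems are proved in Appendix A. For comparison, the confidence term in Theorem 1 of [1] is
$$\max_k\sqrt{\frac{v_k\ln(m/v_k)+\ln(N/\delta)}{m}},$$
where $N$ counts balls of radius $\gamma/2$ covering $\Theta$. Each such ball contains at most one point of a separated set, so $M_\gamma\le N$. One may instead use their explicit value $N=\lceil(\mathrm{diam}\,\Theta/\gamma)^d\rceil$. The isodiametric inequality then gives $M_\gamma\le(1+\mathrm{diam}\,\Theta/\gamma)^d\le N^2$ for $\gamma\le\mathrm{diam}\,\Theta/2$. In both cases, $\varepsilon_\gamma(\delta)$ is at most their term with the $v_k$ deleted. The divergence in (1) is at most theirs by convexity, and it already appears as a step in their proof.

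The new dimension has the behavior requested in Section 5 of [1]. It is nonincreasing in $\gamma$, and
$$s_\gamma\le\min\{v,\log_2M_\gamma\},\qquad\lim_{\gamma\to0}s_\gamma=v.\tag{2}$$
The inequality holds because shattering $k$ points takes $2^k$ parameters. For the limit, note that these parameters have distinct loss functions. They therefore have positive $\rho$-distances and are $\gamma$-separated for all small $\gamma$. Thus (1) turns into the VC bound for ERM as the radius shrinks.

The inequality in (2) can be far from equality. Let $\Theta$ be the unit ball, let $G$ be trivial, and take $\gamma\le1/2$. Suppose that the model has VC dimension $v_0$ outside one ball of radius $\gamma/2$ and infinite VC dimension inside it. A separated set has at most one point in that ball, so $s_\gamma\le v_0+1$. Yet $v=\infty$ and $\log_2M_\gamma\ge d$.

We next bound the DG gap.

**Theorem 2.** *Let $\hat\theta^\gamma$ minimize $\hat{\mathcal E}^\gamma_{\mathcal D}$ over $\Theta$. With probability at least $1-\delta$,*
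$$\mathcal E_{\mathcal T}(\hat\theta^\gamma)-\inf_\Theta\mathcal E_{\mathcal T}\le\hat{\mathcal E}^\gamma_{\mathcal D}(\hat\theta^\gamma)-\inf_\Theta\hat{\mathcal E}_{\mathcal D}+\mathbf{Div}(\bar{\mathcal D},\mathcal T)+\varepsilon_\gamma(\delta/2)+\sqrt{\frac{\ln(2/\delta)}m}.$$

Theorem 2 of [1] has a further term of order $\sqrt{v\ln(m/v)/m}$, so it needs at least as many samples as ERM. That term is absent here, and the result remains informative when $v=\infty$.

The proofs select a separated set in decreasing order of population risk. Every parameter then has a selected neighbor with almost as much risk, and the robust empirical risk dominates the empirical risk of that neighbor. The idea of comparing with a high-risk neighbor is due to Norton and Royset [2], who pick one in each cell of a fixed cover. Our selection keeps these neighbors apart from each other, so that $s_\gamma$ controls their VC dimension. A similar passage from clique covers to independent sets occurs in learning with feedback graphs [11].

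## 3 Wide Networks: Counting Parameters up to Symmetry

### 3.1 A baseline: counting all parameters

Consider the classifier $\mathrm{sign}\sum_{j=1}^wa_j(b_jx+c_j)_+$ on the real line. It shatters $w$ points, and scaling down the weights does not change its predictions. Hence $v\ge w$ on every ball about the origin. A cover of that ball at relative radius $1/\lambda$ has logarithmic size at least $3w\ln\lambda$. All the earlier bounds in Table 1 therefore need order $w$ samples or more. However, parameters that are far apart may become close once their hidden units are relabeled.

### 3.2 Interchangeable units

Let $\theta=(\theta_0,u_1,\dots,u_w)\in\mathbb R^{d_0}\times(\mathbb R^p)^w$. The units $u_j$ are divided into $L$ groups, and $G$ consists of all permutations within groups. This covers a hidden layer with any activation, a residual network with $L$ one-hidden-layer blocks, and a mixture of experts. For $1\le\kappa\le\sqrt w$, let
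$$\Theta=\Big\{\theta:\ \|\theta\|\le R,\ \ \max_j\|u_j\|\le\kappa R/\sqrt w\Big\}.$$
The choice $\kappa=\sqrt w$ gives the whole Euclidean ball. Bounded $\kappa$ corresponds to mean-field scaling, where no unit carries much more than its share of the norm budget.

**Theorem 3.** *Let $\lambda=R/\gamma\ge1$.*

*(a) For every $w$,*
$$\ln M_\gamma\le d_0\ln(12\lambda)+L\,(C\lambda)^p\ln(e\kappa).$$

*(b) If $L=1$, $\lambda\ge32$ and $w\ge(\lambda/16)^{2p}$, then*
$$\ln M_\gamma\ge\tfrac1{128}(\lambda/16)^p\ln(e\kappa).$$

For one hidden layer and the whole ball, with $d_0=0$, Theorem 1 now gives
$$\mathcal E_{\mathcal T}(\theta)\le\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)+\tfrac12\mathbf{Div}(\bar{\mathcal D},\mathcal T)+\sqrt{\frac{(CR/\gamma)^p\ln(ew)+\ln(1/\delta)}{2m}}.\tag{3}$$
The robust risk in (3) is exactly that of [1], with coefficient one. No margin or Lipschitz condition is needed. For bounded $\kappa$, the factor $\ln(ew)$ becomes a constant.

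Permutation symmetry was used to reduce covering numbers of networks by Shen [12]. Viewing a layer as a measure on its units is standard in mean-field analysis [13], and entropy bounds for spaces of measures appear in Nguyen [14]. Our proof uses a dyadic tree, as in estimates of empirical Wasserstein distances [15]. We round the number of units at each node so that every node has the same transport budget. This costs a constant number of bits per node on average.

### 3.3 Deep fully connected networks

In a deep fully connected network, the number of weights attached to a unit grows with the width. A logarithmic bound still holds if perturbations are measured in operator norm.

Let $\theta=(W_1,\dots,W_L)$, where $L\ge2$ and $W_l\in\mathbb R^{w_l\times w_{l-1}}$, and put $w=w_1+\dots+w_{L-1}$. Each hidden layer applies an arbitrary scalar activation to all its units. Let $G$ permute the units within each hidden layer.

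**Theorem 4.** *Let $\Theta=\{\theta:\sum_l\|W_l\|_F^2\le R^2\}$, use the norm $\|\Delta\|=\max_l\|\Delta_l\|_{\mathrm{op}}$, and let $\lambda=R/\gamma\ge1$. Then*
$$\ln M_\gamma\le24\lambda^2(w_0+w_L)\ln(28\lambda)+L\,(C\lambda)^{48\lambda^2}\ln(ew).$$

This is linear in the input dimension and logarithmic in the hidden width. To see what is possible, vary only the first column of $W_1$, on which the norm is Euclidean. An ordinary cover then has logarithmic size at least $w_1\ln\lambda$. Theorem 3(b) with $p=1$ shows that, for fixed $\lambda\ge32$, a term of order $\ln w_1$ remains necessary in $\ln M_\gamma$. The proof of Theorem 4 discards small singular values, as in the spectral regularity lemma [16].

## 4 Lower Bounds

**Theorem 5.** *Consider a $G$-invariant classifier with the 0–1 loss, and an integer $3\le s\le s_\gamma$. There is a $G$-invariant model on the same parameter space, using only predictors of the original model, whose VC dimension and separated VC dimension both equal $s$, and which has the following property.*

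*For all $I,n\ge1$, $\tau\in[0,1/2]$ and $0<\delta\le1/512$, there are domains with $\frac12\mathbf{Div}(\bar{\mathcal D},\mathcal T)=\tau$ such that, with probability at least $\delta$, some $\theta\in\Theta$ satisfies*
$$\mathcal E_{\mathcal T}(\theta)\ge\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)+\tau+c\min\left\{1,\sqrt{\frac{s+\ln(1/\delta)}m}\right\}.$$

Thus the divergence and the confidence term in (1) are needed simultaneously.

Whenever $2^s\le M_\gamma$, we can place the $2^s$ labelings of $s$ points on separated orbits and apply Theorem 5. Hence, for every $\Theta$, $G$ and $\gamma$, the optimal confidence term over invariant models of VC dimension at most $v$ has order
$$\min\left\{1,\sqrt{\frac{\min\{v,\log_2M_\gamma\}+\ln(1/\delta)}m}\right\},$$
provided that $\min\{v,\log_2M_\gamma\}\ge3$ and $\delta$ is below a universal constant. In the regime of Theorem 3(b), it follows that neither the factor $\ln w$ nor the exponent $p$ in (3) can be improved.

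The constant in the packing form of $\varepsilon_\gamma$ is also asymptotically exact. Take a separated set $S$ of size $M$, and let every domain be uniform on $\{0,1\}^S$. Give the orbit of $\omega\in S$ the loss $x_\omega$, and give all other parameters zero loss. On $S$, the robust and ordinary empirical risks coincide, and the $M$ deviations are independent. Fix $\eta\in(0,1)$ and let $M\to\infty$ with $\ln M=o(m)$. By the moderate deviation estimate for the binomial law, each deviation exceeds $(1-\eta)\sqrt{\ln M/(2m)}$ with probability $M^{-(1-\eta)^2+o(1)}$. So at least one does with probability tending to one.

## 5 Discussion and Limitations

**Optimality is in the worst case.** The models in the lower bounds are artificial. A particular architecture, such as a ReLU network, may admit a better bound.

**The gain from symmetry needs very wide layers.** For a Euclidean ball, the orbits of a maximal separated set form a cover, so $M_\gamma\ge\lambda^d/|G|$. The gain in (3) therefore begins at widths exponential in $p$. The same inequality shows that Theorem 4 fails for Euclidean perturbations when two adjacent layers are wide. Its operator-norm balls are larger, and so is its robust risk. We do not obtain numerically useful bounds for the networks trained in [1].

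**The shift term does not depend on flatness.** Theorem 5 shows that this is unavoidable for arbitrary targets. If the sources and the target are instead drawn independently from one law on domains, the term can be removed. Lemma 2 below, with Hoeffding's inequality applied to the $I$ domain averages, gives
$$\mathbb E_{\mathcal T}\,\mathcal E_{\mathcal T}(\theta)\le\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)+\sqrt{\frac{\ln(M_\gamma/\delta)}{2I}}$$
for all $\theta\in\Theta$, with probability at least $1-\delta$.

## 6 Concluding Remarks

The statistical cost of bounding the target risk by the robust empirical risk is governed by the separated subsets of the parameter space. This gives a confidence term that agrees with the ERM bound at small radii, is optimal in the worst case, and grows only logarithmically with the number of interchangeable units. Finding the optimal term for a fixed standard activation remains open.

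## A Proof of Theorems

### A.1 Technical Lemmas

We use three standard facts.

- **Bounded differences** [17]. Suppose that $Z$ is a function of $m$ independent variables and changes by at most $1/m$ when one of them changes. Then $\mathbb P(Z>\mathbb EZ+t)\le e^{-2mt^2}$. This includes Hoeffding's inequality.
- **Chernoff's lower tail** [17]. If $Z$ is an average of $m$ independent $[0,1]$-valued variables and $\mu=\mathbb EZ$, then $\mathbb P(Z<\mu-\sqrt{2\mu\Lambda})\le e^{-m\Lambda}$.
- **Dudley's bound** [18, Section 8.3]. If a class $\mathcal A$ of sets has VC dimension at most $s$, then for fixed points $x_i$ and independent fair signs $\sigma_i$, we have $\mathbb E\sup_{A\in\mathcal A}\sum_{i=1}^m\sigma_i\mathbf 1_A(x_i)\le C\sqrt{sm}$.

**Lemma 1.** *For every $\mathcal R:\Theta\to[0,1]$ and integer $K\ge1$, there is a $\gamma$-separated set $S\subseteq\Theta$ such that each $\theta\in\Theta$ has some $\omega\in S$ with*
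$$\rho(\theta,\omega)\le\gamma,\qquad\mathcal R(\omega)\ge\mathcal R(\theta)-1/K.$$

*Proof.* For $j=0,\dots,K$, let $\Theta_j=\{\theta\in\Theta:\mathcal R(\theta)\ge1-j/K\}$. Start with $S_{-1}=\emptyset$. By Zorn's lemma, extend $S_{j-1}$ to a maximal $\gamma$-separated subset $S_j$ of $\Theta_j$. Put $S=S_K$.

Given $\theta$, take the least $j$ with $\theta\in\Theta_j$. Then $\mathcal R(\theta)\le1-(j-1)/K$. Since $S_j$ is maximal and $\rho$ is symmetric, some $\omega\in S_j$ has $\rho(\theta,\omega)\le\gamma$. This point satisfies $\mathcal R(\omega)\ge1-j/K$. ∎

**Lemma 2.** *Let $\mathcal R:\Theta\to[0,1]$ be nonrandom, and let $\psi$ be nondecreasing. Suppose that every $\gamma$-separated $S\subseteq\Theta$ satisfies*
$$\mathbb P\big(\exists\,\omega\in S:\ \mathcal R(\omega)>\psi(\hat{\mathcal E}_{\mathcal D}(\omega))\big)\le\delta.$$
*Then, with probability at least $1-\delta$, we have $\mathcal R(\theta)\le\psi(\hat{\mathcal E}^\gamma_{\mathcal D}(\theta))$ for all $\theta\in\Theta$.*

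*Proof.* For each $K$, take the set from Lemma 1 and let $F_K$ be the displayed event for it. The set does not depend on the sample. It is countable because it is separated in $\mathbb R^d$, so $F_K$ is measurable.

Suppose that $\mathcal R(\theta)-\psi(\hat{\mathcal E}^\gamma_{\mathcal D}(\theta))=a>0$ for some $\theta$. For $K>1/a$, take $\omega$ from Lemma 1 and $g\in G$ with $\|\theta-g\omega\|\le\gamma$. Then
$$\hat{\mathcal E}_{\mathcal D}(\omega)=\hat{\mathcal E}_{\mathcal D}(g\omega)\le\hat{\mathcal E}^\gamma_{\mathcal D}(\theta).$$
It follows that $\mathcal R(\omega)-\psi(\hat{\mathcal E}_{\mathcal D}(\omega))\ge a-1/K>0$, so $F_K$ occurs. The conclusion therefore holds outside $\liminf_KF_K$. By Fatou's lemma, this event has probability at most $\delta$. ∎

Finally, integrating the identity $\ell_\theta(x)=\int_0^1\mathbf 1\{\ell_\theta(x)>t\}\,dt$ gives, as in Lemma 1 of [1],
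$$|\mathcal E_{\mathcal T}(\theta)-\mathcal E_{\mathcal D}(\theta)|\le\tfrac12\mathbf{Div}(\bar{\mathcal D},\mathcal T).\tag{4}$$

### A.2 Proof of Theorem 1

Fix a nonempty $\gamma$-separated set $S$, and put
$$Z=\sup_{\omega\in S}\big(\mathcal E_{\mathcal D}(\omega)-\hat{\mathcal E}_{\mathcal D}(\omega)\big).$$
We have $\mathbb E\hat{\mathcal E}_{\mathcal D}(\omega)=\mathcal E_{\mathcal D}(\omega)$. Symmetrization requires only independence of the sample points, so Dudley's bound gives
$$\mathbb EZ\le\frac2m\,\mathbb E\sup_{\omega\in S}\sum_i\sigma_i\ell_\omega(x_i)\le\frac2m\int_0^1\mathbb E\sup_{\omega\in S}\sum_i\sigma_i\mathbf 1\{\ell_\omega(x_i)>t\}\,dt\le C\sqrt{\frac{s_\gamma}m}.$$
By bounded differences, $Z\le C\sqrt{(s_\gamma+\ln(1/\delta))/m}$ with probability at least $1-\delta$.

Hoeffding's inequality and a union bound over $|S|\le M_\gamma$ points also give $Z\le\sqrt{\ln(M_\gamma/\delta)/(2m)}$ with probability at least $1-\delta$. Both thresholds are nonrandom, so we may use the smaller one. Apply Lemma 2 with $\mathcal R=\mathcal E_{\mathcal D}$ and $\psi(r)=r+\varepsilon_\gamma(\delta)$, and then apply (4). This proves (1).

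For the last assertion, Chernoff's inequality and a union bound show that, with probability at least $1-\delta$,
$$\mathcal E_{\mathcal D}(\omega)-\sqrt{2\Lambda\mathcal E_{\mathcal D}(\omega)}\le\hat{\mathcal E}_{\mathcal D}(\omega)\qquad\text{for all }\omega\in S.$$
Write $r=\hat{\mathcal E}_{\mathcal D}(\omega)$. Solving this quadratic inequality yields
$$\mathcal E_{\mathcal D}(\omega)\le r+\Lambda+\sqrt{\Lambda^2+2\Lambda r}\le r+\sqrt{2\Lambda r}+2\Lambda.$$
The right side is nondecreasing in $r$, so Lemma 2 and (4) apply again. ∎

### A.3 Proof of Theorem 2

Put $a=\sqrt{\ln(2/\delta)/m}$. Choose a nonrandom $\theta^*\in\Theta$ with $\mathcal E_{\mathcal D}(\theta^*)\le\inf_\Theta\mathcal E_{\mathcal D}+(1-2^{-1/2})a$. By Hoeffding's inequality and (4), with probability at least $1-\delta/2$,
$$\inf_\Theta\hat{\mathcal E}_{\mathcal D}\le\hat{\mathcal E}_{\mathcal D}(\theta^*)\le\inf_\Theta\mathcal E_{\mathcal D}+a\le\inf_\Theta\mathcal E_{\mathcal T}+\tfrac12\mathbf{Div}(\bar{\mathcal D},\mathcal T)+a.$$
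Add this inequality to (1), taken at $\hat\theta^\gamma$ with confidence parameter $\delta/2$. ∎

### A.4 Proof of Theorem 3

By scaling, take $R=1$ and $\gamma=1/\lambda$.

**Part (a).** Put $\epsilon=\gamma/4$. We assign a code to every parameter so that parameters with the same code have $\rho$-distance at most $\gamma$. The number of codes then bounds $M_\gamma$.

*Step 1: the tree.* Start from the cube $[-\kappa/\sqrt w,\kappa/\sqrt w]^p$. Write $D_Q$ for the diameter of a cube $Q$. Split $Q$ into $2^p$ congruent children whenever
$$D_Q>\epsilon\max\{\mathrm{dist}(0,Q),\,w^{-1/2}\}.$$
In particular, the root is split.

A split cube of diameter $D$ lies within distance $2D/\epsilon$ of the origin and has volume $(D/\sqrt p)^p$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence at most $(9/\epsilon)^p$ cubes are split at each depth.

At depth $j$ there are also at most $2^{jp}$ cubes, and none is split unless $2^j<2\kappa\sqrt p/\epsilon$. The depths with $2^j\le1/\epsilon$ therefore contribute at most $2\epsilon^{-p}$ split cubes. At most $2+\log_2(\kappa\sqrt p)$ other depths contribute any.

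Take one copy of the tree for each of the $L$ groups. The total number $J$ of nodes satisfies
$$J\le L\Big(1+2^p\big[2\epsilon^{-p}+(9/\epsilon)^p\big(2+\log_2(\kappa\sqrt p)\big)\big]\Big)\le L(C\lambda)^p\ln(e\kappa).\tag{5}$$

*Step 2: the code.* Place each unit $u_j$ in a leaf $Q(j)$ that contains it, in the tree of its group. The stopping rule gives
$$\sum_{j=1}^wD_{Q(j)}^2\le\epsilon^2\sum_{j=1}^w\big(\|u_j\|^2+1/w\big)\le2\epsilon^2.\tag{6}$$

Set $\beta=\epsilon^2/J$ and $q_Q=\lfloor\beta/D_Q^2\rfloor+1$. Process the nodes from the leaves upward. A non-root node $Q$ keeps $k_Qq_Q$ of the units it has received, with the integer $k_Q$ as large as possible. It passes the rest to its parent, and their number is at most
$$q_Q-1\le\beta/D_Q^2.\tag{7}$$
Each root keeps all the units it receives.

The code consists of the integers $k_Q$, together with the point nearest to $\theta_0$ in a fixed $\epsilon$-net of the unit ball of $\mathbb R^{d_0}$. This net can be chosen with at most $(3/\epsilon)^{d_0}=(12\lambda)^{d_0}$ points.

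*Step 3: equal codes imply closeness.* Two parameters with the same code keep the same number of units at every node. This also holds at the roots, because the group sizes are fixed. Match the units kept at corresponding nodes. The matching defines an element of $G$, and each pair matched at $Q$ is at distance at most $D_Q$.

By (6), the leaves contribute at most $2\epsilon^2$ to the squared distance. Every unit kept at an internal node came from one of its children. By (7), a child $Q$ accounts for at most $(\beta/D_Q^2)(2D_Q)^2=4\beta$. The internal nodes therefore contribute at most $4\beta J=4\epsilon^2$. The block $\theta_0$ contributes at most $4\epsilon^2$. The total is at most $10\epsilon^2<\gamma^2$.

*Step 4: counting codes.* Since $q_Q>\beta/D_Q^2$, inequality (6) gives
$$\sum_{Q\text{ a leaf}}k_Q\le\beta^{-1}\sum_jD_{Q(j)}^2\le2J.$$
There are thus at most $\binom{3J}J\le8^J$ choices at the leaves.

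By (7), an internal node $Q$ receives at most $2^p\cdot4\beta/D_Q^2<2^{p+2}q_Q$ units. So $k_Q$ has at most $2^{p+2}$ possible values. There are at most $J/2^p$ internal nodes, which gives at most $2^{(p+2)J/2^p}\le4^J$ choices. Hence
$$M_\gamma\le(12\lambda)^{d_0}\,32^J,$$
and (5) proves part (a).

**Part (b).** Put $\epsilon=4/\lambda\le1/8$, and define
$$A=\big\lfloor\tfrac12(\lambda/16)^p\big\rfloor\ge\tfrac14(\lambda/16)^p,\qquad K=1+\lfloor\log_{16}\kappa\rfloor\ge\tfrac14\ln(e\kappa).$$
By a volume comparison, the ball of radius $1/4$ about $\frac34e_1$ contains $2A$ points at pairwise distance at least $\epsilon$. Call them $a_{i,0},a_{i,1}$ for $1\le i\le A$. Their norms lie in $[1/2,1]$.

For $0\le k<K$, set
$$b_k=16^k\left\lfloor\frac{w}{2A\,16^{K-1}}\right\rfloor,\qquad r_k=(4AKb_k)^{-1/2}.$$
Since $2A\le\sqrt w$ and $16^{K-1}\le\kappa\le\sqrt w$, the quantity inside the floor is at least one. Consequently,
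$$b_0\ge\frac w{4A\kappa},\qquad r_0^2\le\frac\kappa w,\qquad A\sum_kb_k\le w.$$

For each $z\in\{0,1\}^{A\times K}$, define a parameter $\theta_z$ as follows. For every pair $(i,k)$, put $b_k$ units at the site $r_ka_{i,z_{ik}}$. Set the remaining units and $\theta_0$ to zero. Every unit has norm at most $r_0\le\kappa/\sqrt w$, and $\|\theta_z\|^2\le A\sum_kb_kr_k^2=1/4$. Thus $\theta_z\in\Theta$.

Because $r_{k+1}=r_k/4$, a site at scale $k$ is at distance at least $\epsilon r_k$ from the origin and from every other site. If $z_{ik}\ne z'_{ik}$, then $\theta_z$ has $b_k$ units at a site that $\theta_{z'}$ leaves empty. Under any matching, these units contribute at least $b_k\epsilon^2r_k^2=\epsilon^2/(4AK)$ to the squared distance. Strings at Hamming distance greater than $AK/4$ therefore satisfy
$$\rho(\theta_z,\theta_{z'})>\epsilon/4=\gamma.$$

By Hoeffding's inequality, a Hamming ball of radius $AK/4$ contains at most a fraction $e^{-AK/8}$ of all strings. Greedy selection gives at least $e^{AK/8}$ strings at pairwise distance greater than $AK/4$. Hence $\ln M_\gamma\ge AK/8$, which proves part (b). ∎

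### A.5 Proof of Theorem 4

Take $R=1$ and $k=\lfloor16\lambda^2\rfloor$. Delete from each $W_l$ the singular values that are at most $\gamma/4$. At most $k$ remain. Write the resulting matrix as $U_lV_l^\top$, where the columns of $U_l$ and $V_l$ are the singular vectors multiplied by the square roots of the singular values. Pad both factors with zeros to $k$ columns.

Each retained singular value $\sigma$ satisfies $\sigma\le4\lambda\sigma^2$. Therefore
$$\|W_l-U_lV_l^\top\|_{\mathrm{op}}\le\gamma/4,\qquad\|U_l\|_{\mathrm{op}},\|V_l\|_{\mathrm{op}}\le1,\qquad\sum_l\big(\|U_l\|_F^2+\|V_l\|_F^2\big)\le8\lambda.$$

Regard the factors as a parameter of the kind in Section 3.2. Unit $j$ of hidden layer $l$ consists of row $j$ of $U_l$ and row $j$ of $V_{l+1}$, so $p=2k$. The block $\theta_0$ is $(V_1,U_L)$, so $d_0=k(w_0+w_L)$. Permuting these units acts on the products $U_lV_l^\top$ exactly as $G$ acts on the weights.

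Suppose that two factor tuples are within Euclidean distance $\gamma/4$ after such a permutation. Their products then differ by at most $\gamma/2$ in operator norm, so the original weights have $\rho$-distance at most $\gamma$. A $\gamma$-separated set of weights therefore maps injectively to a $\gamma/4$-separated set of factors in a Euclidean ball of radius $\sqrt{8\lambda}$.

Apply Theorem 3(a) with $\kappa=\sqrt w$ and radius ratio $4\lambda\sqrt{8\lambda}\le12\lambda^{3/2}$. This gives
$$\ln M_\gamma\le k(w_0+w_L)\ln(144\lambda^{3/2})+L(C\lambda^{3/2})^{2k}\ln(ew).$$
The claim follows from $k\le16\lambda^2$ and $144\le28^{3/2}$. ∎

### A.6 Proof of Theorem 5

Choose points $x_1,\dots,x_s$ and $\gamma$-separated parameters $\omega_B\in\Theta$, indexed by $B\subseteq\{1,\dots,s\}$, such that $\ell_{\omega_B}(x_j)=\mathbf 1\{j\in B\}$. The new model uses the predictor of $\omega_B$ on the orbit $G\omega_B$, and the predictor of $\omega_\emptyset$ off these orbits. It is invariant and has exactly $2^s$ predictors, so both of its dimensions equal $s$.

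The $\gamma$-ball about $\omega_B$ meets none of the other selected orbits. For every sample from $\{x_1,\dots,x_s\}$, we therefore have $\hat{\mathcal E}^\gamma_{\mathcal D}(\omega_B)=\hat{\mathcal E}_{\mathcal D}(\omega_B)$.

Put $q=s-2$. Let every source give mass $1/(2q)$ to each of $x_1,\dots,x_q$ and mass $1/2$ to $x_{q+1}$. Obtain $\mathcal T$ by moving mass $\tau$ from $x_{q+1}$ to $x_s$. Let $\hat p_j$ be the empirical frequency of $x_j$, and choose
$$B=\{s\}\cup\{j\le q:\hat p_j<1/(2q)\}.$$
Then
$$\mathcal E_{\mathcal T}(\omega_B)-\hat{\mathcal E}^\gamma_{\mathcal D}(\omega_B)=\tau+Y,\qquad Y=\sum_{j\le q}\Big(\frac1{2q}-\hat p_j\Big)_+.$$

*Dependence on $s$.* The centered binomial variable $X=m\hat p_1-m/(2q)$ has variance $V\in[m/(4q),m/(2q)]$ and satisfies $\mathbb EX^4\le V+3V^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac V{\sqrt{1+3V}}\ge\tfrac12\min\{V,\sqrt V\}.$$
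Put $\mu=\min\{1,\sqrt{q/m}\}$. Then
$$\mathbb EY=\frac q{2m}\mathbb E|X|\ge\frac\mu{16},\qquad\mathbb EY^2\le\min\Big\{\frac14,\frac{q^2V}{m^2}\Big\}\le\frac{\mu^2}2.$$
The Paley–Zygmund inequality yields $\mathbb P(Y\ge\mu/32)\ge1/512\ge\delta$.

*Dependence on $\delta$.* We also have
$$Y\ge\frac12-\sum_{j\le q}\hat p_j=\frac1{2m}\sum_{i=1}^m\xi_i,$$
where the $\xi_i$ are independent fair signs. A sum of $b$ such signs has fourth moment at most $3b^2$. By Paley–Zygmund and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32>e^{-3}$.

Divide the signs into $k=\min\{m,\lfloor\frac13\ln(1/\delta)\rfloor\}\ge1$ blocks, each of size at least $m/(2k)$. With probability at least $e^{-3k}\ge\delta$, every block satisfies the preceding lower bound. On that event, $Y\ge\frac16\sqrt{k/m}$.

Each of the nonrandom thresholds $\mu/32$ and $\frac16\sqrt{k/m}$ is reached with probability at least $\delta$. The larger of them is at least $c\min\{1,\sqrt{(s+\ln(1/\delta))/m}\}$, which completes the proof. ∎
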